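# A Randomized Direct Reduction of Positive Definite Pairs to Factored Tridiagonal Form with High Relative Accuracy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized method is given that reduces $Ax=\lambda Bx$, where $A$ and $B$ are real symmetric and positive definite, to a tridiagonal-diagonal pair whose tridiagonal member is kept in factored form. The matrix $B$ may also be any nonnegative diagonal matrix. The method uses no iteration and takes $O(n^3)$ operations in working precision. In the standard model of floating point arithmetic, without overflow or underflow, it preserves every finite eigenvalue to high relative accuracy with probability at least $1-\rho$. The error bound, valid whenever it is small, is that of Jacobi's method up to a polynomial in $n/\rho$. It does not depend on how the diagonals of $A$ and $B$ are graded. The same method bidiagonalizes an arbitrarily row-scaled well-conditioned matrix with small relative errors in all singular values.

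## 1. INTRODUCTION

Consider the eigenvalue problem

$$Ax=\lambda Bx, \tag{1.1}$$

with real symmetric positive definite matrices of order $n$. Let $\kappa_A$ and $\kappa_B$ be the condition numbers of $A$ and $B$ after each has been scaled to unit diagonal. Rounding the data with unit roundoff $u$ changes each eigenvalue by a relative amount $O(n(\kappa_A+\kappa_B)u)$. This may be tiny even though both matrices are extremely close to singular.

The usual methods first reduce (1.1) to a condensed form in a fixed number of steps, and then iterate. The MDR algorithm of Bunse-Gerstner [3] uses a tridiagonal-diagonal pair. Its aim is that very small diagonal entries of $B$ should not harm the well-determined eigenvalues, and to this end each elementary congruence is given the least possible condition number. The condensed form can nevertheless lose the information. For

$$A=\begin{bmatrix}2&\sqrt t&1\\ \sqrt t&2&0\\ 1&0&2\end{bmatrix},\qquad B=\operatorname{diag}(1,t,1),\qquad 0<t\ll1,$$

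it is, up to diagonal scaling, the pair formed by $I$ and

$$\begin{bmatrix}2&\sqrt2&0\\ \sqrt2&t^{-1}+1&t^{-1}-1\\ 0&t^{-1}-1&t^{-1}+1\end{bmatrix}.$$

Here $\kappa_A\approx3$, and the two small eigenvalues are close to $1$ and $3$. If $t^{-1}\pm1$ is rounded to $t^{-1}$, they move to about $1\pm\sqrt2$.

Demmel and Veselić [9] showed that Jacobi's method attains the accuracy which the data warrant, whereas the methods that begin by tridiagonalizing do not. Methods of Jacobi type were extended to pairs in [10] and to many structured matrices in [7]; see [11] for a survey. They iterate on a dense matrix until it is diagonal to the accuracy required. The methods of [5] and [18] admit indefinite $A$, but their error bounds are normwise.

A positive definite tridiagonal matrix can be stored as $J^TJ$ with $J$ bidiagonal, and the singular values of $J$ can be found quickly to high relative accuracy [8, 12]. The difficulty is to reach $J$. The closest earlier result is due to Barlow [1], whose reduction has a columnwise backward error governed by the growth of the trailing submatrices. It gives high relative accuracy when this growth is small. For the one-sided reductions of [17] and [2], the general guarantee, proved in [2], is normwise. I know of no earlier direct reduction for which the accuracy of Jacobi's method has been proved without a hypothesis on intermediate quantities.

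In this paper such a reduction is constructed. Let $G$ be nonsingular, and let $\kappa(G)$ be its condition number after its rows have been normalized. In $O(n^3)$ operations we compute a bidiagonal $J$ such that, with probability at least $1-\rho$,

$$G=UJV^T,\qquad \|U^TU-I\|\le\eta,\qquad \|V^TV-I\|\le\eta. \tag{1.2}$$

Here $\eta\le\frac12$ is prescribed, and it may be as small as $\kappa(G)u$ times a fixed polynomial in $n/\rho$. For (1.1), $\kappa(G)$ is replaced by $\kappa_A+\kappa_B$. Apart from an initial sorting, the sequence of operations depends on $n$ only. Rounding errors are not assumed to be random.

As in [3], we transform a pair by congruences that keep one member diagonal. Two further devices are used. First, the unreduced part of the problem is written in a basis derived from one random matrix. Such a basis is well conditioned, and it can be updated in $O(n^2)$ operations. That a random basis reveals all numerical ranks is the idea of the randomized URV factorization [6].

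Second, this argument needs the Krylov spaces to be independent of the random matrix. Rounding destroys the independence, and Krylov spaces are too sensitive for a perturbation argument to restore it. We therefore add noise that exceeds the rounding errors by a polynomial factor, and compare probability distributions. The use of noise to hide internal random choices is borrowed from differential privacy; see [15].

Section 2 reduces (1.1) to a singular value problem. Section 3 describes the reduction without reference to a basis, and Section 4 supplies the bases. The algorithm and the main theorem are stated in Section 5, and the theorem is proved in Section 6. Section 7 discusses use and limitations.

## 2. INITIAL REDUCTION

Each arithmetic operation and square root is assumed to have relative error at most $u$, and there is no overflow or underflow. We may draw independent standard normal numbers, which are also delivered with relative error at most $u$. The rounding errors may be any measurable functions of the data and of the numbers drawn so far. The standard error bounds for products, substitution, and the LU, Cholesky and Householder factorizations are taken from [16]. Norms are Euclidean or spectral.

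Fix $0<\rho,\eta\le\frac12$ and put

$$N=c_0(n/\rho)^8,\qquad \varepsilon=\eta/N^3, \tag{2.1}$$

where $c_0$ is a large absolute constant. The letter $P$ stands for a power of $N$ with an absolute exponent, which may change from one occurrence to the next. It never depends on the data, on $u$ or $\eta$, or on the number of the step. The constants in $O(\cdot)$ are absolute.

For symmetric matrices, $K\approx_\delta K'$ means $e^{-\delta}K\preceq K'\preceq e^\delta K$. We shall often use the following fact. If $L$ is nonsingular and lower triangular, and $\Delta$ is diagonal with positive nonincreasing entries, then entrywise

$$|\Delta L\Delta^{-1}|\le|L|,\qquad |(\Delta L\Delta^{-1})^{-1}|\le|L^{-1}|. \tag{2.2}$$

Let $A$ be positive definite. We allow $B\neq 0$ to have zero rows and columns, provided that the remaining principal submatrix $B_2$ is positive definite. Then $\kappa_B$ refers to $B_2$. In particular, $\kappa_B=1$ for a nonnegative diagonal $B$.

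Put the zero rows of $B$ first, and order the other indices by increasing $a_{ii}/b_{ii}$. Compute the Cholesky factor $L_B$ of $B_2$ and the corresponding trailing block $L_A$ of the Cholesky factor of $A$. Then solve $L_BG=L_A$.

**LEMMA 2.1.** *If $P(\kappa_A+\kappa_B)u\le1$ for a suitable $P$, this computation does not break down, and $\kappa(G)\le P(\kappa_A+\kappa_B)$. The ordered finite eigenvalues of* (1.1) *and the squared singular values of $G$ differ by relative amounts at most $P(\kappa_A+\kappa_B)u$.*

*Proof.* The Cholesky factorization of $A$ runs to completion, and is exact for a perturbation with entries $O(n)u\sqrt{a_{ii}a_{jj}}$. The perturbed matrix is therefore $\approx_{P\kappa_Au}A$, and the same relation holds between Schur complements. The matrix $B_2$ is treated likewise. The finite eigenvalues of (1.1) are those of the Schur complement of $A$ paired with $B_2$. By the minimax principle, the assertion on eigenvalues holds for the exact matrix $L_B^{-1}L_A$.

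Write $L_A=S_AM_A$ and $L_B=S_BM_B$, where $S_A$ and $S_B$ are diagonal with entries $\sqrt{a_{ii}}$ and $\sqrt{b_{ii}}$. Put $\Delta=S_BS_A^{-1}$ and $M=\Delta M_B\Delta^{-1}$. The entries of $\Delta$ are nonincreasing up to a factor $1+O(u)$. Using (2.2) for $M$, we get

$$\|M_A\|,\ \|M\|\le P,\qquad \|M_A^{-1}\|\le P\sqrt{\kappa_A},\qquad \|M^{-1}\|\le P\sqrt{\kappa_B}.$$

The entrywise backward error bound for substitution is invariant under diagonal scaling. For $Y=\Delta G$ it gives $\|Y\|\le P\sqrt{\kappa_B}$ and $MY=M_A+E$, with $\|E\|\le Pu\sqrt{\kappa_B}$. Hence

$$G=L_B^{-1}L_A(I+M_A^{-1}E),\qquad \|M_A^{-1}E\|\le Pu\sqrt{\kappa_A\kappa_B},$$

and $\operatorname{cond}Y\le P\sqrt{\kappa_A\kappa_B}$. Normalizing the rows is within a factor $\sqrt n$ of the best row scaling (van der Sluis; see [16]), so $\kappa(G)\le\sqrt n\operatorname{cond}Y$. ∎

From now on $G$ is any nonsingular matrix of order $n$, and $\kappa=\kappa(G)$. We assume

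$$\kappa u\le\eta N^{-c_1}, \tag{2.3}$$

where the absolute constant $c_1$ is chosen last. Thus each quantity $P\kappa u/\varepsilon$ that occurs below is at most $1/N$.

Sort the rows of $G$ by increasing computed norm. Let $\Delta$ now be the diagonal matrix of the reciprocals of these norms, so that $\Delta$ is nonincreasing. Compute an inverse $Y_0$ of $\Delta G$ row by row, using a Householder factorization of $(\Delta G)^T$. The residual bound for these linear systems gives $Y_0\Delta G=I+E_0$ with $\|E_0\|\le P\kappa u$. With the exact definitions $F=Y_0\Delta$ and $G_0=F^{-1}$, we have

$$G=G_0(I+E_0),\qquad \operatorname{cond}Y_0\le P\kappa. \tag{2.4}$$

No random number has been drawn yet, so

$$C=G_0G_0^T=(F^TF)^{-1}$$

is a fixed matrix.

## 3. A PERTURBED REDUCTION

For a subspace $S$ with orthogonal projector $\Pi_S$, let $C_S$ be the positive definite operator $\Pi_SC|_S$ on $S$. A bar marks exact quantities that the algorithm will not store.

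**Reference process.** Let $S_1=\mathbb R^n$, and let $\bar f_1$ be a standard normal vector. For $k=1,\dots,n$ define

$$\bar s_k=\bar f_k^TC\bar f_k,\qquad \bar v_k=C_{S_k}\bar f_k+\varepsilon\sqrt{\bar s_k}\,C_{S_k}^{1/2}\gamma_k, \tag{3.1}$$

$$S_{k+1}=S_k\cap\bar v_k^{\perp},\qquad \bar a_k=\bar v_k^T\bar v_k,\qquad \bar c_k=\bar f_k^T\bar v_k,$$

$$\bar f_{k+1}=\frac{\bar v_k}{\bar a_k}-\frac{\bar f_k}{\bar c_k}+\frac{\varepsilon}{\sqrt{\bar a_k}}\,\gamma_k'. \tag{3.2}$$

Here $\gamma_k$ and $\gamma_k'$ are fresh standard normal vectors in $S_k$ and $S_{k+1}$.

Almost surely no denominator vanishes. The vector (3.2) is orthogonal to $\bar v_k$, so it lies in $S_{k+1}$. In particular $\bar f_{n+1}=0$. The matrix $\bar Q$ with columns $\bar v_k/\sqrt{\bar a_k}$ is orthogonal. Without the noise, the process is a form of the bidiagonalization of Golub and Kahan [14].

We call $(\bar f_1,\bar v_1,\dots,\bar f_n,\bar v_n)$ a *path*. A path determines the $\gamma_k$ and $\gamma'_k$. It is *tame* if they all have norm at most $N$.

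**LEMMA 3.1.** *Let the path be tame. Let $J$ be upper bidiagonal, and let $J_{kk}$ and $J_{k,k+1}$ approximate $\sqrt{\bar a_k/\bar s_k}$ and $\sqrt{\bar a_k\bar s_{k+1}}$ with relative errors at most $N\varepsilon$. Then $G_0=UJV^T$, where $\|U-\bar Q\|$ and $\|V^TV-I\|$ are $O(nN\varepsilon)$.*

*Proof.* Let $\Phi$ have the columns $\bar f_k/\sqrt{\bar s_k}$. The matrix $\Phi^TC\Phi$ has unit diagonal. For $l>k$, the vector $\bar f_l$ lies in $S_k$ and is orthogonal to $\bar v_k$. Thus (3.1) gives

$$|\bar f_l^TC\bar f_k|=\varepsilon\sqrt{\bar s_k}\,\bigl|\bar f_l^TC_{S_k}^{1/2}\gamma_k\bigr|\le N\varepsilon\sqrt{\bar s_k\bar s_l}.$$

Hence $\|\Phi^TC\Phi-I\|\le nN\varepsilon$. In the same way, $|\bar c_k-\bar s_k|\le N\varepsilon\bar s_k$.

Let $\bar J$ be upper bidiagonal with

$$\bar J_{kk}=\sqrt{\bar a_k\bar s_k}/\bar c_k,\qquad \bar J_{k,k+1}=\sqrt{\bar a_k\bar s_{k+1}}.$$

Then (3.2) says that $\Phi\bar J^T=\bar Q+E$, where $E$ has the columns $\varepsilon\gamma'_k$.

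Corresponding entries of $J$ and $\bar J$ have ratios $1+O(N\varepsilon)$. Matching them one at a time along the two diagonals, as in [8], gives $\bar J=\Sigma_1J\Sigma_2$ with diagonal matrices $\Sigma_i=I+O(nN\varepsilon)$. Now take

$$U=(\bar Q+E)^{-T}\Sigma_1,\qquad V=G_0^T\Phi\Sigma_2. \qquad ∎$$

The two kinds of noise are therefore harmless, however large $\operatorname{cond}C$ may be. Ordinary rounding errors in (3.1) and (3.2) are not of these two kinds. We shall carry out the process in bases where they can be controlled.

## 4. RANDOM BASES

Call a square matrix *$b$-regular* if its norm, and the norms of the inverses of all its leading principal submatrices, are at most $b$.

An $N$-regular matrix $W$ of order at most $n$ has a factorization $W=LH$, with $L$ lower triangular and $H$ unit upper triangular. Moreover,

$$\|L\|,\ \|L^{-1}\|,\ \|H\|,\ \|H^{-1}\|\le N^4. \tag{4.1}$$

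Indeed, let $W_j$ be the leading submatrix of order $j$. The nonzero part of row $j$ of $L^{-1}$ is the last row of $W_j^{-1}$. Above the diagonal, column $j$ of $H^{-1}$ is $-W_{j-1}^{-1}$ times the corresponding part of column $j$ of $W$. Finally, $L=WH^{-1}$ and $H=L^{-1}W$.

For each subspace $S$ of dimension $m$, choose measurably an $n\times m$ matrix $\Gamma_S$ of orthonormal eigenvectors of $C_S^{-1}$, ordered by decreasing eigenvalue. For an $n\times n$ matrix $\Omega$, let $\Omega_{[m]}$ consist of its first $m$ columns. We say that $\Omega$ *fits* $S$ if both $\Omega$ and $\Gamma_S^T\Omega_{[m]}$ are $N/2$-regular.

**LEMMA 4.1.** *A standard normal matrix $\Omega$ fails to fit a fixed subspace with probability $O(n^{5/2}/N)$.*

*Proof.* Both matrices in the definition are standard normal. If a matrix of order $j$ has a singular value at most $t$, then one of its columns is within $t\sqrt j$ of the span of the others. For a standard normal matrix this has probability at most $j^{3/2}t$. Take $t=2/N$ and sum over $j$. Markov's inequality for the Frobenius norm bounds the probability that $\|\Omega\|>N/2$. ∎

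**LEMMA 4.2.** *Let $\Omega$ fit $S$, and let $\|\Omega'-\Omega\|\le1/N$. Let*

$$\bar X=\Pi_S\Omega'_{[m]}T,$$

*where $T$ is upper triangular with diagonal entries in $[e^{-1},e]$. If $\bar X^TC_S^{-1}\bar X\approx_1D$ for a positive diagonal matrix $D$, then all singular values of $\bar X$ and of $T$ lie in $[1/P,P]$.*

*Proof.* The matrix $W=\Gamma_S^T\Omega'_{[m]}$ is $N$-regular. Write $W=LH$ as in (4.1), and put $T_1=HT$. Then $\bar X=\Gamma_SLT_1$, and $T_1$ has the same diagonal as $T$.

Let $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_m)$ contain the ordered eigenvalues of $C_S^{-1}$. By hypothesis, the singular values of

$$\Lambda^{1/2}LT_1D^{-1/2}=(\Lambda^{1/2}L\Lambda^{-1/2})\,M,\qquad M=\Lambda^{1/2}T_1D^{-1/2},$$

lie in $[e^{-1/2},e^{1/2}]$. By (2.2) and (4.1), $\|M\|$ and $\|M^{-1}\|$ are at most $P$.

Since $M$ is triangular, its diagonal shows that $1/P\le d_j/\mu_j\le P$. For $i\le j$ we have $\mu_j\le\mu_i$, and therefore

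$$|(T_1)_{ij}|=|M_{ij}|\sqrt{d_j/\mu_i}\le P,\qquad |(T_1^{-1})_{ij}|=|(M^{-1})_{ij}|\sqrt{\mu_j/d_i}\le P.$$

The assertion now follows from (4.1). ∎

We next show how such a basis passes from $S_k$ to $S_{k+1}$. For positive definite $K$ and $v\ne0$, put

$$K/v=K-\frac{Kvv^TK}{v^TKv},\qquad\text{so that}\qquad x^T(K/v)x=\min_\xi\,(x+\xi v)^TK(x+\xi v).$$

The second formula shows that

$$K\approx_\delta K'\quad\text{implies}\quad K/v\approx_\delta K'/v. \tag{4.2}$$

This is why the errors of successive steps will only add.

Let $\bar X$ be a basis of $S$, let $S'=S\cap(\bar Xv)^\perp$, and let $\bar X'=\Pi_{S'}\bar XZ$ for some matrix $Z$. The inverse of a compression is a Schur complement of the inverse. Consequently

$$\bar X'^T\bar X'=Z^T\bigl((\bar X^T\bar X)/v\bigr)Z,\qquad \bar X'^TC_{S'}^{-1}\bar X'=Z^T\bigl((\bar X^TC_S^{-1}\bar X)/v\bigr)Z. \tag{4.3}$$

We need a triangular $Z$ that keeps the second form diagonal. The formulas are of the kind used for rank-one modifications in [13].

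**LEMMA 4.3.** *Let $D=\operatorname{diag}(d_1,\dots,d_m)$ be positive, and let $v_m\ne0$. Put $\tau_j=\sum_{i\ge j}d_iv_i^2$, and for $j<m$ put*

$$\theta_j=\frac{d_jv_j}{\tau_j},\qquad d_j'=\frac{d_j\tau_{j+1}}{\tau_j},\qquad z_j=e_j+\theta_j\sum_{i<j}v_ie_i. \tag{4.4}$$

*Then $Z=[z_1,\dots,z_{m-1}]$ satisfies $Z^T(D/v)Z=D'=\operatorname{diag}(d'_j)$.*

*Proof.* The vector

$$w_j=z_j-\theta_jv=e_j-\theta_j\sum_{i\ge j}v_ie_i$$

is $D$-orthogonal to $v,e_1,\dots,e_{j-1}$, and hence to $w_1,\dots,w_{j-1}$. Thus $z_i^T(D/v)z_j=w_i^TDw_j$ vanishes for $i\ne j$. For $i=j$ it equals $d_j-d_j^2v_j^2/\tau_j=d'_j$. ∎

The last row of $Z$ is zero, and its other rows form a unit upper triangular matrix $Z_0$. Products with $Z$ are formed by running sums. For example, if $X$ has the columns $x_i$, then column $j$ of $XZ$ is $x_j+\theta_j\sum_{i<j}v_ix_i$.

## 5. THE ALGORITHM

Before step $k$, the algorithm stores an $n\times m$ matrix $X$, a positive diagonal matrix $D$ of order $m$, and a vector $f\in\mathbb R^m$, where $m=n-k+1$. All draws are standard normal.

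**Start.** Compute $F$ as in Section 2. Draw an $n\times n$ matrix $\Omega$, and factor it as $LH$ without pivoting. Compute the triangular factor $R$ of a Householder QR factorization of $FL$. Set

$$D=\operatorname{diag}(r_{jj}^2),\qquad R_1=\operatorname{diag}(r_{jj})^{-1}R,\qquad X=LR_1^{-1}.$$

Draw $g'\in\mathbb R^n$ and set $f=X^Tg'$.

**Step $k$,** for $k=1,\dots,n$.

(a) Draw $g\in\mathbb R^m$ and compute

$$s_k=f^TD^{-1}f,\qquad v=D^{-1}f+\varepsilon\sqrt{s_k}\,D^{-1/2}g,$$

$$y=Xv,\qquad a_k=y^Ty,\qquad q_k=y/\sqrt{a_k}.$$

If $k=n$, go to the output.

(b) Compute the $\theta_j$ and $D'$ from (4.4), and then

$$h=(XZ)^Ty/a_k,\qquad X'=XZ-yh^T,\qquad p=Z^Tf/(f^Tv),\qquad r=h-p.$$

(c) Draw $g'\in\mathbb R^n$ and compute

$$f'=r+\frac{\varepsilon}{\sqrt{a_k}}\,X'^Tg'.$$

Replace $X,D,f$ by $X',D',f'$.

**Output.** Return $Q=[q_1,\dots,q_n]$, with the sorting of the rows undone, and the upper bidiagonal matrix $J$ with

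$$J_{kk}=\sqrt{a_k/s_k},\qquad J_{k,k+1}=\sqrt{a_ks_{k+1}}. \tag{5.1}$$

The start takes $O(n^3)$ operations. The $n$ steps together take $6n^3+O(n^2)$.

**THEOREM 5.1.** *There are absolute constants $c_0,c_1$ with the following property. Let $G$ be nonsingular, let $0<\rho,\eta\le\frac12$, and assume* (2.3). *In the arithmetic of Section 2, with probability at least $1-\rho$, the algorithm does not break down and there are matrices $U,V$ such that*

$$G=UJV^T,\qquad \|U^TU-I\|\le\eta,\qquad \|V^TV-I\|\le\eta,\qquad \|U-Q\|\le\eta.$$

*In particular, $|\sigma_i(G)-\sigma_i(J)|\le\eta\,\sigma_i(J)$ for every $i$.*

Combining this with Lemma 2.1 gives the result for pairs.

**COROLLARY 5.2.** *Let $A$ be positive definite. Let $B$ be positive definite after deletion of its zero rows and columns. There is an absolute constant $c_2$ such that, if*

$$(\kappa_A+\kappa_B)u\le\eta N^{-c_2},$$

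*then $O(n^3)$ operations produce a bidiagonal $J$ for which, with probability at least $1-\rho$, all the ordered finite eigenvalues of* (1.1) *satisfy*

$$e^{-4\eta}\le\lambda_i/\sigma_i(J)^2\le e^{4\eta}.$$

Up to the rounding in (5.1), the numbers $\sigma_i(J)^2$ are the eigenvalues of the tridiagonal-diagonal pair

$$\bigl(L_0\operatorname{diag}(a_k)L_0^T,\ \operatorname{diag}(s_k)\bigr),$$

where $L_0$ is unit lower bidiagonal with subdiagonal $s_2,s_3,\dots$.

## 6. ERROR ANALYSIS

We shall attach an exact path to the rounded computation. Its joint distribution with $\Omega$ will be close to that of a reference path independent of $\Omega$.

Distances between distributions are total variation distances. Suppose that two normal distributions on $\mathbb R^m$ have means $b_1,b_2$ and covariances $K_1\approx_\delta K_2$, with $\delta\le1$. The formula for their relative entropy and Pinsker's inequality bound their distance by

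$$\sqrt m\,\delta+\|K_2^{-1/2}(b_1-b_2)\|. \tag{6.1}$$

### *Absence of Cancellation*

We use the following case of the inequality of Carbery and Wright [4]. If $\pi\ne0$ is a polynomial of degree at most two in independent standard normal variables, then

$$\Pr\bigl(|\pi|\le t\|\pi\|_{L^2}\bigr)=O(\sqrt t). \tag{6.2}$$

**LEMMA 6.1.** *Let $\varphi\in\mathbb R^m$ be fixed, where $m\le n$. Let $\psi=\varphi+\varepsilon g$ with $g$ standard normal. Put*

$$\pi_j=\varphi_j\sum_{i\ge j}\psi_i^2+\psi_j\sum_{i<j}\varphi_i\psi_i,\qquad \pi_j^+=|\varphi_j|\sum_{i\ge j}\psi_i^2+|\psi_j|\sum_{i<j}|\varphi_i\psi_i|.$$

*Then $\Pr(\pi_j^+>N|\pi_j|)=O(N^{-1/4})$.*

*Proof.* Put $b=(\sum_{i<j}\varphi_i^2)^{1/2}$ and $t=\mathbb E\sum_{i\ge j}\psi_i^2$. If $b=0$, then $\pi_j^+=|\pi_j|$.

Otherwise let $w=\sum_{i<j}\varphi_ig_i/b$. The coefficients of $\pi_j$ on the orthonormal functions $1,\ g_j,\ w,\ g_jw$ are

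$$\varphi_j(t+b^2),\qquad \varepsilon(2\varphi_j^2+b^2),\qquad \varepsilon\varphi_jb,\qquad \varepsilon^2b.$$

Each has modulus at most $\|\pi_j\|_{L^2}$. Hence

$$\mathbb E\pi_j^+\le|\varphi_j|t+(|\varphi_j|+\varepsilon)(b^2+\varepsilon b\sqrt m)\le4\sqrt n\,\|\pi_j\|_{L^2}.$$

If $\pi_j^+>N|\pi_j|$, then either $\pi_j^+>\sqrt N\|\pi_j\|_{L^2}$ or $|\pi_j|<\|\pi_j\|_{L^2}/\sqrt N$. Apply Markov's inequality to the first event and (6.2) to the second. ∎

### *The Start*

Let $\Omega'$ be the exact product of the computed factors $L$ and $H$. We say that the stored pair $(X,D)$ *represents $S$ with error $\delta$ in the basis $\bar X$* if

$$\bar X=\Pi_S\Omega'_{[m]}T,\qquad X^TX\approx_\delta\bar X^T\bar X,\qquad D\approx_\delta\bar X^TC_S^{-1}\bar X, \tag{6.3}$$

where $T$ is upper triangular with diagonal entries in $[e^{-\delta},e^\delta]$.

**LEMMA 6.2.** *If $\Omega$ fits $\mathbb R^n$, then the start does not break down and $\|\Omega'-\Omega\|\le1/N$. The pair $(X,D)$ represents $\mathbb R^n$ with error $P\kappa u$, in a basis for which $\|X-\bar X\|\le Pu$.*

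*Proof.* Suppose that the computed factors of order $j-1$ are exact for a matrix within $1/N$ of the corresponding leading submatrix of $\Omega$. Then they satisfy (4.1). The new row and column are obtained by substitution, so their norms are at most $P$. The backward error at order $j$ is bounded by $O(n)u|L||H|$, and thus has norm at most $Pu\le1/N$. By induction the factorization is completed, $\|\Omega'-\Omega\|\le 1/N$, and (4.1) holds for the computed factors.

Write $FL=M\Delta$, where $M=Y_0(\Delta L\Delta^{-1})$. By (2.2) and (2.4), $\operatorname{cond}M\le P\kappa$. The entrywise error bound for the product and the columnwise error bound for Householder QR show that $R$ is an exact triangular factor of $(M+E)\Delta$, with $\|E\|\le Pu\|M\|$. Therefore

$$R^TR\approx_{P\kappa u}L^TC^{-1}L.$$

Let $R_1$ be formed exactly from the computed $R$, and put

$$\bar X=LR_1^{-1}=\Omega'H^{-1}R_1^{-1}.$$

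This gives the first and third relations in (6.3). By Lemma 4.2, the singular values of $\bar X$ lie in $[1/P,P]$. The same is then true of $R_1=\bar X^{-1}L$. Substitution therefore yields $X$ with error at most $Pu$, which gives the second relation. ∎

### *One Step*

Suppose that before step $k$ the following hold:

- $\Omega$ fits $S_k$;
- $(X,D)$ represents $S_k$ with error $\delta\le1/N$ in a basis $\bar X$;
- the stored vector is exactly $f=\bar X^T\bar f_k$, and it is not zero.

Using the stored $D$ and $f$ and the unrounded draw $g$, define in exact arithmetic

$$s=f^TD^{-1}f,\qquad \varphi=D^{-1/2}f/\sqrt s,\qquad \psi=\varphi+\varepsilon g,$$

$$v^*=\sqrt s\,D^{-1/2}\psi,\qquad \bar v_k=\bar Xv^*. \tag{6.4}$$

This also determines $S_{k+1}$, $\bar a_k$ and $\bar c_k$. Call the draw $g$ *admissible* if $\|g\|\le N$ and, for every $j$,

$$|\psi_j|\ge\varepsilon/N,\qquad \pi_j^+\le N|\pi_j|.$$

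Each $\psi_j$ has density at most $1/\varepsilon$. Together with Lemma 6.1, this shows that, given the past, $g$ is inadmissible with probability $O(nN^{-1/4})$.

**LEMMA 6.3.** *Given the past, the distribution of $\bar v_k$ is within $P\delta/\varepsilon$ of that prescribed by* (3.1). *If $g$ is admissible, then*

$$|v_j-v_j^*|\le Pu|v_j^*|\quad\text{for all } j,\qquad \|y-Xv^*\|\le Pu\|Xv^*\|.$$

*Moreover, $s_k$ and $a_k$ approximate $\bar s_k$ and $\bar a_k$ with relative errors $O(\delta)+Pu$.*

*Proof.* Put $\bar D=\bar X^TC_{S_k}^{-1}\bar X$, so that $\bar s_k=f^T\bar D^{-1}f$. In the basis $\bar X$, the distribution (3.1) has mean $\bar D^{-1}f$ and covariance $\varepsilon^2\bar s_k\bar D^{-1}$. The distribution of $v^*$ is given by the same expressions with $D$ and $s$ in place of $\bar D$ and $\bar s_k$. The covariances are related by $\approx_{2\delta}$, and

$$\|\bar D^{1/2}(D^{-1}-\bar D^{-1})f\|=O(\delta)\sqrt{\bar s_k}.$$

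Now (6.1) gives the first assertion.

The relative error of $v_j$ is at most

$$O(n)u\,\frac{|\varphi_j|+\varepsilon|g_j|}{|\psi_j|}\le O(n)u\,(1+2N^2).$$

By Lemma 4.2 and (6.3), $X$ has condition number at most $P$. This gives the bound for $y$. Finally, $s_k$ and $a_k$ are sums of nonnegative terms, so the last assertion follows from (6.3). ∎

**LEMMA 6.4.** *Suppose in addition that $k<n$, that $g$ is admissible, and that $\Omega$ fits $S_{k+1}$. Then part* (b) *does not break down, and one can define $\bar f_{k+1}\in S_{k+1}$ with the following properties.*

(i) *Given everything before the draw of $g'$, its distribution is nondegenerate normal and is within $P(\delta+u)/\varepsilon$ of that prescribed by* (3.2).

(ii) *Except for draws $g'$ of conditional probability $O(n/N)$, which we call inadmissible, $(X',D')$ represents $S_{k+1}$ with error $\delta+Pu$ in a basis $\bar X''$. Furthermore $f'=\bar X''^T\bar f_{k+1}\neq0$ exactly.*

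*Proof.* *The new basis.* Let $Z$ denote the exact matrix (4.4) belonging to $D$ and $v^*$. It exists because $v_m^*\neq 0$. No subtraction occurs in (4.4), so the computed $\theta_j$ and $d'_j$ have relative errors at most $Pu$.

Put $\bar X'=\Pi_{S_{k+1}}\bar XZ$. If $T_0$ is the leading submatrix of $T$ of order $m-1$, then

$$\bar X'=\Pi_{S_{k+1}}\Omega'_{[m-1]}\,T_0Z_0 .$$

By (4.2), (4.3) and Lemma 4.3,

$$\bar X'^TC_{S_{k+1}}^{-1}\bar X'\approx_{\delta+Pu}D'. \tag{6.5}$$

Lemma 4.2 thus applies to both $\bar X$ and $\bar X'$. It bounds $T_0^{-1}$ and $T_0Z_0$, and so $\|Z\|\le P$. This bound does not use any estimate of conditioning from earlier steps.

*The matrix $X'$.* The running sums give $XZ$ with entrywise error at most $Pu|X||Z|$. With $q=Xv^*/\|Xv^*\|$, it follows that

$$\|X'-(I-qq^T)XZ\|\le Pu. \tag{6.6}$$

The matrix $(I-qq^T)XZ$ has the Gram matrix $Z^T((X^TX)/v^*)Z$. By (4.2) and (4.3), this is $\approx_\delta\bar X'^T\bar X'$. The least singular value of $\bar X'$ is at least $1/P$, so

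$$X'^TX'\approx_{\delta+Pu}\bar X'^T\bar X'. \tag{6.7}$$

*The vector $r$.* The mean of (3.2) lies in $S_{k+1}$, and on that space $\bar X'^T=Z^T\bar X^T$. Under (3.2), the vector $\bar X'^T\bar f_{k+1}$ would therefore have covariance $\varepsilon^2\bar X'^T\bar X'/\bar a_k$ and mean

$$\bar r=\bar h-\bar p,\qquad \bar h=\frac{Z^T\bar X^T\bar Xv^*}{\bar a_k},\qquad \bar p=\frac{Z^Tf}{f^Tv^*}.$$

From (6.3) and the bounds already obtained,

$$\|\bar h\|\le P/\sqrt{a_k},\qquad \|h-\bar h\|\le P(\delta+u)/\sqrt{a_k}.$$

For $\bar p$ we have

$$(Z^Tf)_j=f_j+\theta_j\sum_{i<j}v_i^*f_i=\frac{\sqrt{s\,d_j}}{\sum_{i\ge j}\psi_i^2}\,\pi_j .$$

The sum of the moduli of the terms is the same multiple of $\pi_j^+$. Also $f^Tv^*\ge s(1-N\varepsilon)$, while $|f|^T|v^*|\le s(1+N\varepsilon)$. Since $f$ is exact and $g$ is admissible, we obtain

$$|p_j-\bar p_j|\le Pu|\bar p_j|.$$

As $|\bar p_j|\le|\bar r_j|+|\bar h_j|$, it follows that

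$$|r_j-\bar r_j|\le Pu|\bar r_j|+P(\delta+u)/\sqrt{a_k}.$$

Split the error in proportion to these two terms. This gives, before $g'$ is drawn, a vector $r^*$ such that

$$|r_j-r^*_j|\le Pu|r_j^*|,\qquad \|r^*-\bar r\|\le P(\delta+u)/\sqrt{a_k}. \tag{6.8}$$

The second error will be hidden by the noise. The first will be absorbed into the basis.

*The vector $f'$.* With the stored $a_k$ and $X'$, define exactly

$$f^*=r^*+\frac{\varepsilon}{\sqrt{a_k}}X'^Tg',$$

and determine $\bar f_{k+1}\in S_{k+1}$ by $\bar X'^T\bar f_{k+1}=f^*$. The reference covariance has least eigenvalue at least $\varepsilon^2/(Pa_k)$. Hence (6.1), (6.7), (6.8) and Lemma 6.3 prove (i).

Let $\nu_j=\varepsilon\|X'e_j\|/\sqrt{a_k}$ be the standard deviation of $f_j^*$. Call $g'$ admissible if $\|g'\|\le N$ and $|f_j^*|\ge\nu_j/N$ for all $j$. This fails with probability $O(n/N)$. For an admissible draw,

$$|f'_j-f_j^*|\le Pu\,(|r_j^*|+N\nu_j)\le Pu\,(|f_j^*|+2N\nu_j)\le Pu|f_j^*|.$$

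Put

$$\bar X''=\bar X'\operatorname{diag}(f'_j/f_j^*).$$

Then $f'=\bar X''^T\bar f_{k+1}$. The scaling preserves the triangular form in (6.3). It adds at most $Pu$ to the error in (6.5), because $D'$ is diagonal. It adds at most $Pu$ to the error in (6.7), because $\bar X'$ is well conditioned. This proves (ii). ∎

The last part of this proof also applies to the first vector $f=X^Tg'$. There we take $r=r^*=\bar r=0$ and replace $\varepsilon/\sqrt{a_k}$ by $1$. This defines $\bar f_1$, whose conditional distribution is within $P\kappa u$ of the standard normal one. For an admissible draw, it establishes the hypotheses of step 1.

### *Proof of Theorem 5.1*

Construct $\bar f_1,\bar v_1,\bar f_2,\dots$ from the computation by the preceding lemmas. Say that the construction *stops* as soon as a draw is inadmissible or $\Omega$ fails to fit one of $S_1,\dots,S_n$. If it stops, complete the path by the reference process, using new independent random numbers.

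Until a stop, each step adds at most $Pu$ to the representation error. This error is therefore always at most

$$\delta_*=P\kappa u+nPu,$$

which is again of the form $P\kappa u$. By (2.3), the hypothesis $\delta\le1/N$ is maintained.

Given the entire past, each of the $2n$ terms of the completed path has a distribution within $P\delta_*/\varepsilon$ of the reference one. By convexity, the same is true if we condition only on $\Omega$ and the earlier terms of the path. Replace these conditional distributions by the reference ones, one at a time. It follows that the joint distribution of $\Omega$ and the path is within

$$2nP\delta_*/\varepsilon\le1/N\le\rho/3 \tag{6.9}$$

of the distribution in which the path is a reference path *independent of $\Omega$*.

Consider the event that the path is not tame or that $\Omega$ fails to fit some $S_k$. Under the independent distribution, Markov's inequality and Lemma 4.1 bound its probability by $O(n^{7/2}/N)$. For large $c_0$ this is at most $\rho/3$. By (6.9), its actual probability is at most $2\rho/3$. An inadmissible draw stops the construction with probability $O(n^2N^{-1/4})$, which is also at most $\rho/3$.

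Thus, with probability at least $1-\rho$, there is no stop and the path is tame. Assume that this happens. Then there is no breakdown. By Lemma 6.3, the entries (5.1) approximate their barred counterparts with relative errors at most $P\delta_*\le N\varepsilon$. Lemma 3.1 and (2.4) give

$$G=UJV^T,\qquad \|U-\bar Q\|=O(nN\varepsilon),\qquad \|V^TV-I\|=O(nN\varepsilon),$$

where the factor $I+E_0$ has been included in $V^T$.

It remains to compare $Q$ with $\bar Q$. Before step $k$, define $\Psi_k:S_k\to\mathbb R^n$ by $X=\Psi_k\bar X$. By (6.3), this map preserves inner products of unit vectors up to $O(\delta_*)$. The vector $q$ in (6.6) is parallel to $\Psi_k\bar v_k$. Hence

$$(I-qq^T)XZ=(I-qq^T)\Psi_k\bar X',\qquad |q^T\Psi_kx|=O(\delta_*)\|x\|\quad(x\in S_{k+1}).$$

So $\Psi_{k+1}$ differs from the restriction of $\Psi_k$ by $O(\delta_*)+Pu$. Since $\|\Psi_1-I\|\le Pu$, every $\Psi_k$ is within $P\delta_*$ of the inclusion of $S_k$ in $\mathbb R^n$. Lemma 6.3 now gives $\|Q-\bar Q\|\le P\delta_*\le\varepsilon$.

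All the errors are therefore $O(nN\varepsilon)=O(n\eta/N^2)$, which is at most $\eta$ for large $c_0$. The singular values of $U$ and $V$ then lie between $\sqrt{1-\eta}$ and $\sqrt{1+\eta}$. This gives the last assertion. ∎

## 7. PRACTICAL CONSIDERATIONS

### *Completion of the Computation*

The tridiagonal matrix must be left in factored form, since the example of Section 1 shows what can happen when its entries are stored. The singular values of $J$ can be computed to high relative accuracy by the methods of [8, 12], at a cost of $O(n)$ operations per iteration. No iteration involves a dense matrix.

The vector $f$ in part (b) must be kept separately from $v$. The two agree, in the sense that $Dv\approx f$, only up to the noise, and the proof uses $Z^Tf$ to small relative error in every component.

### *Limitations*

The bounds are linear in $\kappa u$, but the exponents $c_1$ and $c_2$ that result from the proof are large. They give no useful numerical guarantee in double precision, and the algorithm has not been tested numerically.

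The noise is needed in the proof because rounding errors are allowed to depend on $\Omega$ in the worst possible way. Whether it can be omitted is not decided here. Neither is the existence of a deterministic $O(n^3)$ reduction with the same accuracy.

Finally, [3] admits indefinite $A$ and arbitrary semidefinite $B$. Corollary 5.2 requires $A$ to be positive definite, and allows $B$ to be singular only through zero rows and columns.
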